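# An exponential lower bound for the infeasible active set method on the discrete clamped plate

Claude

*Autonomous unpublished manuscript*

**Key words:** Primal-dual active set method, plate obstacle problem, worst-case complexity.
**AMS Subject Classification:** 90C20, 90C60, 65K15.

**Abstract**

The primal-dual active set method is studied for the clamped plate, discretized by the 13-point stencil on an $m\times m$ grid, under a flat obstacle. For all large $m$, and for a start with either all or none of the constraints active, we construct an integer load for which the method stops, but only after at least $2^{cn}$ iterations. Here $n=m^2$ and $c>0$ is an absolute constant, so the trivial bound $2^n$ is sharp up to the constant in the exponent. Other loads make the method cycle, and deciding whether it stops is PSPACE-complete. The loads depend on the mesh and on the start, and they oscillate on the scale of the grid.

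## 1 Introduction

Our subject is the obstacle problem

$$(P)\qquad \min\ \tfrac12x^TQx-f^Tx\quad\text{subject to}\quad x\le\psi,$$

where $Q$ is the 13-point matrix of the clamped plate on an $m\times m$ grid and $f,\psi\in\mathbb R^n$, $n=m^2$.

Kunisch and Rendl [13], building on [2], analyzed an infeasible active set method for positive definite problems with simple bounds. Under conditions that keep the matrix close to diagonal they showed that no active set recurs, which leaves at most $2^n$ iterations. The plate is one of their test problems, and they report 71 iterations for $m=128$. The method is widely used for plates, see for instance [4].

For M-matrices, and hence for membranes, the iteration is monotone and needs $O(n)$ steps [12, 3]. Papadopoulos and Hintermüller [15] observe counts proportional to $m$ for membranes and explain them by a layer-by-layer release of the contact set. The plate matrix is not an M-matrix, so the bound $O(n)$ is not available.

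The negative results in the literature use matrices designed for the purpose. The method can cycle for P-matrices [1] and for a symmetric positive definite $3\times3$ matrix [6]. Pivoting rules that exchange one index at a time can need exponentially many steps [8, 5], and predicting the simplex method is PSPACE-complete [9]. We know of no published superpolynomial lower bound for the method on the plate.

We leave the plate matrix unchanged, take a flat obstacle, and vary only the load. For large $m$ and each of the two deterministic starts proposed in [13], the longest terminating run has $2^{\Theta(n)}$ iterations, and termination is PSPACE-complete to decide (Theorems 4.5 and 4.6). When all constraints are active at the start, the loads are integers bounded independently of $m$, and each entry may be perturbed by up to 1. The loads are not samples of one smooth function.

The proof has two parts. A large plate pinned at one node behaves like a lever, and three contact nodes on this lever produce a cycle of length three, with the same pattern as the example in [6]. Weakly coupled copies of this cycle then clock a circuit. Directing signals through symmetric couplings by a three-phase clock is an idea from Goto's parametron [11]; see [10] for related hardness results on threshold networks.

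Section 2 recalls the algorithm and Section 3 builds the clock. Section 4 assembles the circuit and proves the theorems.

**Notation:** Let $N=\{1,\dots,m\}^2$, and let $e$ be the vector of ones. Vectors are functions on $\mathbb Z^2$ that vanish outside their index set. Let $\Delta$ be the five-point Laplacian. The stencil of $\Delta^2$ has the entry $20$ at the center, $-8$ at the nearest neighbors, $2$ at the diagonal neighbors, and $1$ at distance two along the axes. Nodes at $\ell^1$-distance at least 3 are therefore uncoupled.

We omit the factor $(m+1)^4$. Thus $Q$ is the restriction of $\Delta^2$ to $N$, with 1 added to a diagonal entry for each side of the square next to that node. For a finite set $J$, always placed away from the boundary, $Q_J$ is the restriction of $\Delta^2$ to $J$. Summation by parts gives

$$E(u):=\sum(\Delta u)^2=\sum_{i,j=1}^2\sum(\nabla_i\nabla_ju)^2,\tag{1}$$

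where $\nabla_i$ are forward differences. We fix a smooth $\chi:\mathbb R^2\to[0,1]$ with $\chi(y)=1$ for $|y|\le1$ and $\chi(y)=0$ for $|y|\ge2$.

## 2 The Algorithm

Given $A\subseteq N$, one iteration solves

$$Qx+s=f,\qquad x_A=\psi_A,\qquad s_{N\setminus A}=0.$$

The algorithm stops if $x\le\psi$ and $s\ge0$. Otherwise it continues with

$$A^+=\{i:\ x_i>\psi_i\ \text{ or }\ s_i>0\}.$$

We call $x_i-\psi_i$ for $i\notin A$ and $s_i$ for $i\in A$ the *tested quantities*. The active sets depend on the data only through $q=f-Q\psi$, and they do not change when $q$ is multiplied by a positive number. A run that stops cannot repeat a set, so it has at most $2^n$ iterations.

Most of our work concerns *restricted problems*

$$\min\ \tfrac12u^TMu\quad\text{subject to}\quad u_W\le b,\tag{2}$$

where $M$ is positive definite and only the indices in $W$ are constrained. The algorithm applies in the same way. For $B\subseteq W$ its iterate $u^B$ minimizes the objective subject to $u_B=b_B$, with multiplier $s=-Mu^B$.

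**Lemma 2.1** *For the active set $B$, the tested quantity of $i\in W$ has the sign of $u^{B\setminus\{i\}}(i)-b_i$.*

**Proof.** This is clear for $i\notin B$. For $i\in B$ let $\varphi$ minimize the objective subject to $\varphi(i)=1$ and $\varphi=0$ on $B\setminus\{i\}$. Then

$$u^B=u^{B\setminus\{i\}}+\big(b_i-u^{B\setminus\{i\}}(i)\big)\varphi,\tag{3}$$

and so $s_i=(u^{B\setminus\{i\}}(i)-b_i)\,\varphi^TM\varphi$. ∎

The following result will finish off our long runs.

**Theorem 2.2** ([13, Theorem 3.4, condition (C2)]) *Let $M$ be symmetric positive definite with smallest diagonal entry $q_0$, and let $r$ be the spectral norm of its off-diagonal part. If $r^2(\operatorname{cond}(M)+1)<q_0^2$, then the algorithm with Hessian $M$ stops for every linear term, upper bound and initial set.*

## 3 A Plate That Cycles

### 3.1 A Plate Pinned at One Node

Let $D_R=\{-R,\dots,R\}^2\setminus\{0\}$ and $G_R=Q_{D_R}^{-1}$.

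**Lemma 3.1** *There are numbers $\lambda_R\to\infty$ and a sequence of radii $R\to\infty$ along which both $G_R(y,z)/\lambda_R$ and $G_{R+2}(y,z)/\lambda_R$ tend to $y\cdot z$, for all fixed nodes $y,z\ne0$.*

**Proof.** Give $\mathbb R^{D_R}$ the norm $\sqrt E$. Then $G_R(y,z)$ is the dual inner product of the evaluations at $y$ and $z$. Let $\partial_1u,\partial_2u$ be the central difference quotients at the origin. By the symmetries of the square these two functionals are orthogonal and have the same squared norm, which we call $\lambda_R$.

By (1), every second difference of $u$ is at most $\sqrt{E(u)}$ in modulus. Since $u(0)=0$, it follows that

$$|u(y)-y_1\partial_1u-y_2\partial_2u|\le C_y\sqrt{E(u)}$$

with $C_y$ independent of $R$. Hence $G_R(y,z)=\lambda_R\,y\cdot z+O(1+\sqrt{\lambda_R})$.

The numbers $\lambda_R$ are nondecreasing. Consider $u(y)=\sum_{j=1}^ky_1\chi(4^{-j}y)$. The Laplacian of the $j$-th term is $O(4^{-j})$ and is supported in the annulus $4^j-1\le|y|\le2\cdot4^j+1$. These annuli are disjoint, so $E(u)=O(k)$, while $\partial_1u=k$. Thus $\lambda_R\to\infty$.

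Summing second differences inward from the boundary gives $\lambda_R=O(R^2)$. Therefore $\lambda_{R+2}/\lambda_R\to1$ along some sequence. ∎

From now on $R$ is a large member of this sequence. To connect the plate to its surroundings we need a node outside the square that feels its motion.

Put $y_0=(20,0)$ and $\varphi=G_R(\cdot,y_0)$. Let $z$ be a lowest node in the support of $\varphi$, and put $p_0=z-(0,2)$. Then $\Delta^2\varphi(p_0)=\varphi(z)\neq0$. Since $\varphi(y_0)>0$, the node $p_0$ lies below the horizontal axis. Since $\Delta^2\varphi$ vanishes on $D_R\setminus\{y_0\}$, it lies one or two rows below the square.

We set $D=D_R\cup\{p_0\}$ and call $h=p_0-(0,2)$ the *hub*. Among the nodes of $D$, the hub is coupled only to $p_0$. For $\eta\ge2$ let $M_\eta$ be $Q_{D\cup\{h\}}$ with the diagonal entry at $h$ replaced by $\eta$.

**Lemma 3.2** *The matrix $M_\eta$ is positive definite. Its inverse $G$ satisfies $G(y_0,h)\ne0$, and $G(y,z)/\lambda_R\to y\cdot z$ for fixed $y,z\neq 0$, uniformly in $\eta\ge2$.*

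**Proof.** The Schur complement of $M_\eta$ on $\{p_0,h\}$ is $\begin{pmatrix}\mu&1\\1&\eta\end{pmatrix}$, where $\mu$ is the least energy of a function on $D$ with $u(p_0)=1$. Such a function has $\Delta u(p_0-(0,1))=1$, so $\mu\ge1$. This proves definiteness.

Put $\pi(y)=(\Delta^2G_R(\cdot,y))(p_0)$. Block inversion gives

$$G(y,z)=G_R(y,z)+\frac{\pi(y)\pi(z)}{\mu-1/\eta},\qquad G(y,h)=\frac{\pi(y)}{\mu\eta-1}.$$

We have $\pi(y_0)\ne0$ by construction. Since $D\subseteq D_{R+2}$,

$$G_R(y,y)+\pi(y)^2/\mu=Q_D^{-1}(y,y)\le G_{R+2}(y,y).$$

Lemma 3.1 yields $\pi(y)^2/\mu=o(\lambda_R)$, and $\mu-1/\eta\ge\mu/2$ completes the proof. ∎

### 3.2 The Clock

A *clock* is problem (2) with $M=M_\eta$ and three constrained *contact nodes* $p_1,p_2,p_3\in D_R$. Its *state* is its active set $B\subseteq\{1,2,3\}$.

Suppose that the state and the hub value $\xi=u(h)$ are prescribed, and solve the equations of the inactive nodes of $D$. The values on $D$ and the tested quantities are then linear in $(\xi,b)$. The row of the hub takes the form

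$$\eta\xi+u(p_0)=\eta_B\,(\xi-\zeta_B(b)),\tag{4}$$

where $\eta_B>0$ is a Schur complement and $\zeta_B(b)=u^B(h)$. We use five states,

$$B_0=\emptyset,\quad B_1=\{1,2\},\quad B_2=\{1,3\},\quad B_{\rm stop}=\{1\},\quad B_{\rm init}=\{1,2,3\},$$

and label $\eta_B$ and $\zeta_B$ by the same subscripts.

**Proposition 3.3** *The radius $R$ can be fixed so that, for every $\eta\ge2$, there are contact nodes and heights $b=(b_1,0,b_3)$ with the following properties.*

*(a) The algorithm maps $B_{\rm init}\to B_2$, $B_1\to B_2$, $B_2\to B_0$ and $B_{\rm stop}\to B_{\rm stop}$, with all tested quantities nonzero. In state $B_0$ the first tested quantity is positive and the third is negative. For a prescribed hub value $\xi$ in this state, $u(p_2)=\kappa\xi$ with $\kappa\ne0$.*

*(b) The values $\zeta_0=0,\zeta_1,\zeta_2$ are distinct, and $\zeta_{\rm stop}\ne0$.*

*(c) Either $\zeta_{\rm init}\notin\{\zeta_0,\zeta_1\}$, or the expressions (4) for $B_{\rm init}$ and $B_1$ agree for all $\xi$ and all heights.*

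*(d) Some function $\bar u$ on $D$ has $\bar u=0$ and $\Delta^2\bar u<0$ at the contact nodes, and $\bar u\ge1$ and $\Delta^2\bar u>0$ at all other nodes of $D$.*

**Proof.** The contact nodes will come from a finite set independent of $R$ and $\eta$, so all limits below are uniform.

*The first two nodes.* The function $g=G(\cdot,h)$ satisfies $\Delta^2g=0$ on $D_R$. If $g(y)\neq0$, the equation at $y+(0,2)$ shows that $g$ is also nonzero at a node one to four rows higher and at most two columns away. The same holds downward. Starting at $y_0$, we find nodes with $g\ne0$ in $[14,26]\times[3,6]$ and in $[14,26]\times[-6,-3]$. Together with $y_0$ these are three vectors with pairwise acute, nonzero angles.

For these three nodes put $\hat g_i=g_i/\sqrt{G_{ii}}$ and $c_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$, numbered so that $|\hat g_1|\ge|\hat g_2|\ge|\hat g_3|>0$. As $|c_{ij}|<1$, we have $\hat g_i\ne c_{ij}\hat g_j$ for $i<j$.

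If $\hat g_j=c_{ij}\hat g_i$ held for all $i<j$, then $c_{13}=c_{12}c_{23}$. But by Lemma 3.2, $|c_{13}-c_{12}c_{23}|$ approaches the product of the sines of two of the angles, which is positive. So for large $R$ two of the nodes, now renamed $p_1,p_2$, satisfy

$$g_1g_2\ne0,\quad G_{12}>0,\quad g_1G_{22}\ne g_2G_{12},\quad g_2G_{11}\ne g_1G_{12}.\tag{5}$$

*Proof of (a).* In suitable orthonormal coordinates $p_1=t_1(0,1)$ and $p_2=t_2(\alpha,1)$ with $t_1,t_2,\alpha>0$. For each possible pair fix a lattice point $p_3=t_3(\beta,-1)$ with $t_3>0$ and $0<\beta<1/\alpha$, at distance at least 3 from $0,p_1,p_2$. Put $b=(-t_1,0,t_3\tau)$, where $\tau$ ranges over a fixed compact interval of positive length inside $(1+\beta^2,\,1+\beta/\alpha)$.

For $|B|\le2$, Lemma 3.2 shows that $u^B(p_i)=G_{i,B}G_B^{-1}b_B$ tends to $\gamma^B\cdot p_i$. Here $\gamma^B$ is the shortest vector with $\gamma^B\cdot p_j=b_j$ for $j\in B$. Table 1 lists the signs that are needed.

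| $B$ | $\gamma^B$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $\emptyset$ | $0$ | $+$ | $0$ | $-$ |
| $\{1\}$ | $(0,-1)$ | | $-$ | $-$ |
| $\{2\}$ | $0$ | $+$ | | |
| $\{3\}$ | $\tau(\beta,-1)/(1+\beta^2)$ | $-$ | | |
| $\{1,2\}$ | $(1/\alpha,-1)$ | | | $+$ |
| $\{1,3\}$ | $((\tau-1)/\beta,-1)$ | | $-$ | |
| $\{2,3\}$ | $\tau(1,-\alpha)/(\alpha+\beta)$ | $+$ | | |

Table 1: Signs of $\gamma^B\cdot p_i-b_i$

The transitions follow from Lemma 2.1. In state $B_0$ the function $u$ is a multiple of $g$, so $\kappa=g_2/G(h,h)\ne0$.

*Proof of (b) and (c).* With $d=G_{11}G_{22}-G_{12}^2$ we have

$$\zeta_{\rm stop}=\frac{b_1g_1}{G_{11}},\qquad \zeta_1=\frac{b_1(g_1G_{22}-g_2G_{12})}{d},\qquad \zeta_1-\zeta_{\rm stop}=\frac{b_1G_{12}(g_1G_{12}-g_2G_{11})}{G_{11}d}.$$

All three are nonzero by (5). By (3),

$$\zeta_2=\zeta_{\rm stop}+k_1\big(b_3-u^{\{1\}}(p_3)\big),\qquad \zeta_{\rm init}=\zeta_1+k_2\big(b_3-u^{\{1,2\}}(p_3)\big),$$

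with $k_1,k_2$ independent of $b$. Excluding finitely many $\tau$ gives (b), whether or not $k_1=0$. If $k_2\ne0$, it also gives the first alternative of (c).

Let $S$ be the Schur complement of $M_\eta$ on $\{p_1,p_2,p_3,h\}$. Then $k_2=-S_{h3}/S_{hh}$. If $k_2=0$, the hub row of $S$ does not involve $u(p_3)$, and the second alternative holds.

*Proof of (d).* Let $D^\circ=D\setminus\{p_1,p_2,p_3\}$. Let $u$ minimize $E$ among the nonnegative functions on $D^\circ$ that are at least 1 at the twelve nearest neighbors of the contact nodes. Then $\Delta^2u\ge0$ on $D^\circ$ and $\Delta u(p_i)\ge4$.

The function $\chi(2y/R)$, changed to zero at $0,p_1,p_2,p_3$, is admissible. These four nodes are mutually uncoupled, so its energy is $80+O(R^{-2})$. Hence $E(u)\le100$, and the nodes other than $p_1,p_2,p_3$ contribute at most $52$ to $\sum(\Delta u)^2$. The Cauchy–Schwarz inequality gives

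$$\Delta^2u(p_i)=\sum_{|y-p_i|=1}\Delta u(y)-4\Delta u(p_i)\le2\sqrt{52}-16<0.$$

The minimizer $u'$ of $\frac12E(u')-e^Tu'$ over $u'\ge e$ in $\mathbb R^{D^\circ}$ has $\Delta^2u'\ge1$ on $D^\circ$. Take for $\bar u$ the sum of $u'$ and a large multiple of $u$. ∎

The clock thus runs through $B_0\to B_1\to B_2\to B_0$ as long as the tie in state $B_0$ is resolved upward. An arbitrarily weak signal at the hub can resolve it downward, which sends the clock to $B_{\rm stop}$.

## 4 Complexity Analysis

### 4.1 Circuits

Consider a $k\times k$ array of *cells*, with the adjacency $v\sim w$ of the square grid. Fix $j^*\in\{1,2\}$ and two bits $\iota,\iota'$.

A *circuit* is a set $\Gamma$ of cells with *phases* $j(v)\in\mathbb Z_3$, such that adjacent cells of $\Gamma$ have different phases. The neighbors of $v$ in $\Gamma$ with phase $j(v)-1$ are its *predecessors*, and those with phase $j(v)+1$ are its *successors*. We require the following.

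- Each cell of $\Gamma$ has one or two predecessors. In the second case it is labeled AND or OR.
- Each cell of phase $j^*$ has exactly one predecessor and one successor. Only these cells may be marked as *inverters*.
- One cell $v^*$ of phase 0 is the *terminal*.

At time 0 all cells of phase $j^*$ read the bit $\iota$. At time $t\ge1$ each cell of phase $j^*+t$ reads the output of its predecessor, or the AND or OR of the two outputs. The output of a cell is the last bit it read, negated for inverters. The circuit *halts* when the terminal reads $\iota'$.

**Lemma 4.1** *Fix a deterministic one-tape Turing machine that accepts only with its head on the first square. Suppose that it is started in a nonaccepting configuration and stays within $S$ squares. In time polynomial in $S$ one can construct a circuit with $k=O(\sqrt S)$ that halts if and only if the machine accepts. The halting time is at least the number of moves before acceptance.*

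**Proof.** Call a *network* a directed graph with in-degrees 1 or 2 and out-degrees at most 2. Its vertices carry bits $z_v(t)$, which are updated simultaneously to an AND or OR of possibly negated inputs.

The next content of a tape square, including the head and its state, is a fixed Boolean function of at most three consecutive squares. Realize one move by a layered network of constant depth $d$ and identify the last layer with the first. Initialize the layers $0,\dots,d-1$ with the values computed from the initial configuration. At time $t$, layer 0 then holds the configuration after $\lceil t/d\rceil$ moves. Add an output vertex that copies a bit signaling acceptance.

The network consists of $S$ modules of bounded size, with edges only inside modules and between consecutive ones. Arrange the modules along a snake in a square of side $O(\sqrt S)$. Draw the edges as lattice paths of bounded length that meet only at endpoints and transversal crossings.

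To remove the crossings, replace all edges by delay lines of one sufficiently large constant length, each initialized with the bit of its source. This only slows the network down. At each crossing, replace equally long pieces of the two lines by the planar crossover $(x,y)\mapsto(x,x\oplus y,y)\mapsto(y,x)$ of [14]. Here $x\oplus y$ has the planar realization $(x\wedge\neg c)\vee(y\wedge\neg c)$ with $c=x\wedge y$. Pad the crossover to a layered network and initialize it consistently with its two inputs. It then acts exactly as the two pieces did. After a bounded magnification we have a drawing without crossings whose edges have length at most a constant $J_0$.

Complementing the bit of a vertex turns a network into another network, by De Morgan's laws. We may therefore assume that all initial bits equal $\iota$.

Magnify the drawing by a large multiple $J_1$ of 6. Each edge now has a private square of side $J_1/4$ around the midpoint of one of its former unit segments. Rectangular detours of width 2, spaced 2 apart in this square, add any even length up to a constant times $J_1^2$ and create no further adjacencies. So all edges can be given the length $J=J_0J_1$.

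Let $\Gamma$ consist of the cells of this drawing. Vertices get phase $j^*+1$, and the phase increases by one at each cell along an edge. The last interior cell of an edge has phase $j^*$, and we make it an inverter if that input is negated. By induction, for $t\equiv0\pmod3$ the vertex $v$ reads $z_v(1+\lfloor t/J\rfloor)$ at time $t+1$.

Finally attach to the output vertex a straight path of three cells if $j^*=2$, and of four cells if $j^*=1$. Its last cell has phase 0 and is the terminal. Its second cell has phase $j^*$ and is an inverter exactly when $\iota=\iota'$. The terminal reads $\iota'$ precisely when a changed output bit reaches it. ∎

### 4.2 An Array of Clocks

We now draw the array in the plate. A *step* is a move by 2 along an axis. Two nodes of $(2\mathbb Z)^2$ are coupled only if they are one step apart, and then with the entry 1. Let $L$ be large and $\ell=2\lceil3L/8\rceil$. The *skeleton* consists of the following parts.

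- The cell $v=(v_1,v_2)$ has its hub at $2(v_1(L+2R+4),\,v_2L)$. Two *arms* of $R+2$ steps extend from it to the left and right.
- Straight *wires* of $L$ steps join the arm ends of adjacent cells. Rows $v_2$ and $v_2+1$ are joined at the right arms if $v_2$ is even, and at the left arms otherwise. At the border we keep the interior nodes of the wires to missing cells, so that every arm end meets two wires.
- A *tail* of $\ell_v\in\{\ell,\ell+1\}$ steps hangs down from each hub. Its last node is the *switch* of $v$. We put $\sigma_v=(-1)^{\ell_v}$.

Above each hub we place a translate of $D$, with $p_0$ one step above the hub. For large $L$ this is its only coupling to the other nodes listed. Let $\Omega$ be the union of the skeleton and these translates. We study (2) with $M=Q_\Omega$, where $W$ consists of all contact nodes and the switches of the cells in $\Gamma$.

Write $\xi_v$ for the hub values, $B_v$ for the clock states and $b_v\in\mathbb R^3$ for the heights at the contact nodes of $v$. Let $a_v=1$ if the switch of $v$ is active, and $a_v=0$ otherwise. Put $\rho=10-\sqrt{99}$ and $\omega=\rho^{2\ell}$. Until $L$ is fixed, $O$ and $o$ refer to $L\to\infty$ and are uniform in $k$, the circuit and the active set.

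**Lemma 4.2** *The heights of the switches can be parametrized by thresholds $\theta_v$ so that the switch of $v\in\Gamma$ is active in the next iteration if and only if $\sigma_v(\xi_v-\theta_v)>0$. The hub values satisfy*

$$\eta_{B_v}\big(\xi_v-\zeta_{B_v}(b_v)\big)-\varepsilon\sum_{w\sim v}\xi_w+(Z\xi)_v+a_v\omega_v(\xi_v-\theta_v)=0.\tag{6}$$

*Here the clock parameter $\eta\ge16$ depends only on $R$. The number $\varepsilon$ has sign $(-1)^L$ and exact order $\rho^L$, so that $\omega=o(\varepsilon)$. The matrix $Z$ is independent of the active set, and $\|Z\|_\infty=o(\varepsilon)$. The ratio $\omega_v/\omega$ tends to a positive limit $\bar\omega(\sigma_v)$.*

**Proof.** The tridiagonal matrix $(1,20,1)$ of order $j$ has determinant

$$T_j=\frac{\rho^{-j-1}-\rho^{j+1}}{\rho^{-1}-\rho}.$$

Eliminating the interior of a path of $j$ steps subtracts $T_{j-2}/T_{j-1}=\rho+O(\rho^{2j})$ from the diagonal entries of its ends. It couples the ends with the entry $\delta_j=(-1)^{j-1}/T_{j-1}$.

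For a tail this leaves the coupling $\delta=\delta_{\ell_v}$ and the diagonal entry $d_v=20-\rho+o(1)$ at the switch. Give the switch the height $-\delta\theta_v/d_v$. Its tested quantity is $-\delta(\xi_v-\theta_v)/d_v$ when it is inactive, and $-\delta(\xi_v-\theta_v)$ when it is active. Activating it adds $\omega_v(\xi_v-\theta_v)$ to the row of the hub, where $\omega_v=\delta^2/d_v$. This proves the claims about the switches and $\omega_v$.

Let $H$ be the Schur complement on the hubs of the skeleton alone, with all switches free. First eliminate the wires and tails. Up to diagonal errors $O(\omega)$, each cell becomes the same path, with diagonal entries $20-2\rho$ at its ends and $20-\rho$ at its hub. Ends in adjacent cells are coupled by $\delta_L$.

In one such path, a unit hub value produces the same value $t$ at both ends. We have $t\ne0$, because the corner entry of the inverse of an irreducible tridiagonal matrix is nonzero. Now eliminate the arms by a Neumann series in the maximum norm. The result is

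$$H=\eta I+\delta_Lt^2\,\mathrm{Adj}+O(\delta_L^2+\omega),$$

where $\mathrm{Adj}$ is the adjacency matrix of the array. The skeleton matrix has no eigenvalue below 16, so $\eta\ge16$. Put $\varepsilon=-\delta_Lt^2$, and add the contributions (4) of the clocks and those of the active switches. ∎

We now fix the clock of Proposition 3.3 for this $\eta$. We also fix the parity of $L$ so that

$$\kappa\,\varepsilon\,\zeta_{\rm stop}<0.\tag{7}$$

### 4.3 Simulation

**Proposition 4.3** *Start the restricted problem with all clocks in state $B_{\rm init}$, and with the switches in $W$ either all active or all inactive. In each case there are $j^*,\iota,\iota'$, $L$ and $\delta_*>0$ such that every circuit admits tail lengths and uniformly bounded heights with the following property. The algorithm stops if and only if the circuit halts, and the number of iterations is at least the halting time.*

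*The property persists under changes of the heights and of the linear term that alter every tested quantity, for every active set, by less than $\delta_*$.*

**Proof.** *Heights.* Bounded numbers $\vartheta_v$, $v\in\Gamma$, will be chosen below. All clocks keep the heights $b_1$ and $b_3$. Their second heights are

$$b_{v,2}=\frac{\kappa\varepsilon\zeta_{\rm stop}}{2\eta_0}\quad(v\ne v^*),\qquad b_{v^*,2}=\kappa|\varepsilon|\omega\,\vartheta_{v^*}.$$

Let $\bar\xi^{\,j}$ solve (6) when all clocks are in state $B_j$ and no switch is active. Then $\bar\xi^{\,0}=0$ and $\bar\xi^{\,j}=\zeta_je+O(\varepsilon)$. We set

$$\theta_v=\bar\xi^{\,j(v)}_v+|\varepsilon|\omega\,\vartheta_v.$$

In particular $\theta_v=\zeta_{j(v)}+O(\varepsilon)$ and $b_{v^*,2}=\kappa\theta_{v^*}$.

*The clocks.* For every active set, (6) gives $\xi_v=\zeta_{B_v}+O(\varepsilon)$. So the strict signs of Proposition 3.3(a) hold in each cell, whatever the switches do. The running clocks stay in step and the stopped ones stay stopped. The algorithm cannot stop while a clock runs, since that clock has a strictly infeasible primal or dual component.

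Suppose that the running clocks are in state $B_0$. If a running cell $v\ne v^*$ has $\nu$ stopped neighbors, then $\eta_0\xi_v=\nu\varepsilon\zeta_{\rm stop}+o(\varepsilon)$. Its second tested quantity is

$$\kappa\xi_v-b_{v,2}=(\nu-\tfrac12)\,\kappa\varepsilon\zeta_{\rm stop}/\eta_0+o(\varepsilon).\tag{8}$$

By (7), it moves to $B_1$ if $\nu=0$ and to $B_{\rm stop}$ otherwise. The terminal clock moves to $B_1$ exactly when $\kappa(\xi_{v^*}-\theta_{v^*})>0$.

*The switches.* Say that an iteration has phase $j$ if all clocks are in state $B_j$. After such an iteration, a cell $w\in\Gamma$ with $j(w)\ne j$ has

$$a_w=1\iff\sigma_w(\zeta_j-\zeta_{j(w)})>0,\tag{9}$$

by Proposition 3.3(b).

For the cells of phase $j$ we need a finer estimate. Put $\varphi_w=a_w\omega_w(\xi_w-\theta_w)=O(\omega)$. Subtracting the equation for $\bar\xi^{\,j}$ from (6) yields

$$\xi=\bar\xi^{\,j}-\big(\eta_j^{-1}I+\varepsilon\eta_j^{-2}\mathrm{Adj}+o(\varepsilon)\big)\varphi.$$

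If $j(v)=j$, this shows $\xi_v-\theta_v=O(\omega)$, and hence $\varphi_v=O(\omega^2)=o(\varepsilon\omega)$ for either value of $a_v$. For the other cells of $\Gamma$ we have $\varphi_w=a_w\omega_w(\zeta_j-\zeta_{j(w)})+O(\varepsilon\omega)$. Therefore, when $j(v)=j$,

$$\frac{\xi_v-\theta_v}{|\varepsilon|\omega}=\sum_{w\in\Gamma,\ w\sim v}c_{vw}a_w-\vartheta_v+o(1),\qquad c_{vw}=-\operatorname{sign}(\varepsilon)\,\bar\omega(\sigma_w)\,\frac{\zeta_{j(v)}-\zeta_{j(w)}}{\eta_{j(v)}^2}.\tag{10}$$

The $c_{vw}$ are nonzero constants from a finite set, and their signs depend only on the two phases.

Say that $v$ reads 1 if $\xi_v>\theta_v$, and 0 otherwise. Barring ties, which the choice of $\vartheta_v$ will exclude, the next value of $a_v$ is this bit if $\sigma_v=1$ and its negation if $\sigma_v=-1$. So we can choose $\sigma_w$ such that, for every successor $v$ of $w$,

$$c_{vw}a_w=|c_{vw}|\cdot(\text{output of }w)+\text{constant}$$

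in the iteration after $w$ has read. For all cells other than inverters we take this choice to depend only on the phase.

If the preceding iteration had phase $j-1$, then the successors of $v$ contribute known constants to (10), by (9). The sum in (10) is then a constant plus a positive combination of the outputs of the predecessors. An open interval of values $\vartheta_v$ makes $v$ read the single output, or the AND or the OR of the two, as required. There are finitely many local situations, and we choose one value for each.

*The start.* Under the first alternative of Proposition 3.3(c), put $j^*=2$ and let time 0 be the second iteration. It has phase 2. A cell $w$ of phase 0 or 1 enters it with $a_w=1$ exactly when $\sigma_w(\zeta_{\rm init}-\zeta_{j(w)})>0$.

Under the second alternative, put $j^*=1$ and let time 0 be the first iteration. Its hub equations are those of phase 1, and the next clock state is $B_2$.

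In both cases, at time 0 the value $a_w$ of a cell with $j(w)\ne j^*$ depends only on $j(w)$. Every cell of phase $j^*$ has one predecessor and one successor, and neither is an inverter. So the sum in (10) is the same for all these cells. They also share the value $\vartheta_v$, which we choose in its open interval to differ from that sum. Then they all read the same bit at time 0. This bit is independent of the circuit, and we call it $\iota$.

Put $\iota'=0$ if $\kappa>0$ and $\iota'=1$ if $\kappa<0$. By induction the cells read exactly the bits of the circuit, and all clocks run, until the terminal reads $\iota'$. If this never happens, the algorithm never stops.

*The end.* If the terminal reads $\iota'$, its clock stops. By (8) the stopped region gains all its neighbors every three iterations, until it is the whole array.

From then on only switches change. Eliminating all other variables shows that they follow the algorithm for a problem whose Hessian is $\operatorname{diag}(d_v)+O(\omega)=(20-\rho)I+o(1)$. The estimate holds in the maximum norm, and by symmetry in the spectral norm. By Theorem 2.2 the algorithm stops.

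Now fix $L$ so large that all these estimates apply. Every sign that we used then holds with a margin $\delta_*>0$ independent of the circuit. The appeal to Theorem 2.2 is valid for arbitrary heights and linear terms. This proves the last assertion. ∎

### 4.4 Choice of the Load

From here on $L$ is a constant. For $m$ at least a suitable constant times $k$, translate $\Omega$ into the disc of radius $m/16$ around the center $y_c$ of $N$. Put $P=N\setminus\Omega$ and $F=\Omega\setminus W$. It remains to find a load that keeps $P$ active and $F$ inactive, and that produces the required start.

**Lemma 4.4** *Let $A^0\in\{N,\emptyset\}$, and let a circuit be realized as in Proposition 4.3, with the switches initially inactive if $A^0=N$ and active if $A^0=\emptyset$. For all $m$ above a constant multiple of $k$, one can compute in polynomial time a load $f\in\mathbb Z^N$ with the following property. For $\psi=e$ and any real load within distance 1 of $f$ in the maximum norm, the algorithm started at $A^0$ stops if and only if the circuit halts, and it needs at least as many iterations as the halting time. Moreover $\|f\|_\infty=O(1)$ if $A^0=N$, and $\|f\|_\infty=m^{O(1)}$ if $A^0=\emptyset$.*

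**Proof.** *A uniform bound.* Every node of $\Omega$ is within bounded distance of a $2\times2$ block of nodes in $P$. For $u$ supported in $\Omega$, each $u(y)^2$ is therefore bounded by a constant times the sum of the squared second differences nearby. By (1), the spectrum of $Q_J$ lies in $[c_0,64]$ for all $J\subseteq\Omega$, with a constant $c_0>0$.

In the series $Q_J^{-1}=\frac1{64}\sum_{j\ge0}(I-Q_J/64)^j$, the $j$-th power has spectral norm at most $(1-c_0/64)^j$ and $O(1+j^2)$ nonzero entries per row. Hence, as in [7],

$$\|Q_J^{-1}\|_\infty=O(1)\qquad(J\subseteq\Omega).\tag{11}$$

In particular all restricted iterates $u^B$ are uniformly bounded. They depend on the heights and the linear term with a uniform Lipschitz constant in the maximum norm.

*Embedding.* Extend the heights $b$ by zero. Let $\bar u$ be supported in $F$ with $\bar u\ge1$ there, and let $\bar s$ be supported in $P$ with $\bar s\ge1$ there. Consider (P) with the obstacle $b+K\bar u$ and the load $K'\bar s$, so that

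$$q=K'\bar s-Q(b+K\bar u).$$

For $A=P\cup B$ with $B\subseteq W$, the iterate is $x=u^B$, $s=K'\bar s-Qu^B$. Once $K$ and $K'$ exceed a constant, $x$ is at least 1 below the obstacle on $F$, and $s\ge1$ on $P$. Thus $A^+=P\cup B^+$, and the two stopping tests agree.

*The start $A^0=N$.* The first iteration gives $s=q$. Take $\bar s=1$ on $P$. Take $\bar u$ from Proposition 3.3(d) on each translate of $D$, and $\bar u=1$ on the skeleton nodes in $F$. All couplings within $\Omega$ that involve a skeleton node are positive. Hence $Q\bar u$ is positive on $F$ and at the switches, and negative at the contact nodes, with uniform margins.

Choose a large constant $K$ and then a much larger constant $K'$. The next active set consists of $P$ and the contact nodes, as required.

*The start $A^0=\emptyset$.* The first iteration gives $x=K'Q^{-1}\bar s$. The function $\phi(y)=\chi(8(y-y_c)/m)+m^{-2}$ on $N$ satisfies $\phi^TQ\phi=O(m^{-2})$. Let $z$ minimize $z^TQz$ subject to $z\ge\phi$ on $P$. Then $Qz$ is nonnegative and supported in $P$, and $E(z)=O(m^{-2})$.

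Each node of $W$ lies on a horizontal segment of bounded length whose ends are in $P$, and $z\ge1$ at these ends. By (1), $z\ge1-O(1/m)$ on $W$. Put

$$\bar s=m^8Qz+1_P.$$

Comparison with the square of the Dirichlet Laplacian gives $\|Q^{-1}\|_2=O(m^4)$. Hence $Q^{-1}\bar s=m^8z+O(m^5)\ge1$ on $P\cup W$ for large $m$, and $\bar s$ and $Q^{-1}\bar s$ are polynomially bounded.

Take $\bar u=1_F$, a large constant $K'$, and a polynomially bounded $K\ge K'\|Q^{-1}\bar s\|_\infty+1$. The next active set is $P\cup W$, as required.

*Rounding.* By (11) and Proposition 4.3, the conclusion survives every change of $q$ of maximum norm at most $\delta$. Here $\delta$ is a positive constant for $A^0=N$. For $A^0=\emptyset$ it is an inverse polynomial in $m$, because the first iteration involves $Q^{-1}$. Let $\tilde q$ be an integer vector within distance 1 of $2q/\delta$, and put $f=Qe+\tilde q$. This load has the stated properties.

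The heights are needed only to a fixed accuracy. They come from finitely many fixed constants and from linear systems that obey (11). The function $\bar u$ repeats a fixed pattern, which may be taken rational. For $A^0=\emptyset$, any polynomially bounded $\bar s$ that satisfies the linear conditions above will do, and one can be found by linear programming. So $f$ is computable in polynomial time. ∎

**Theorem 4.5** *There are constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$, $n=m^2$, $\psi=e$ and $A^0\in\{N,\emptyset\}$.*

*(i) For some load $f\in\mathbb Z^N$ the algorithm started at $A^0$ stops, but only after at least $2^{cn}$ iterations.*

*(ii) For another load $f\in\mathbb Z^N$ it never stops.*

*In both cases $\|f\|_\infty\le C$ if $A^0=N$, and $\|f\|_\infty\le m^C$ if $A^0=\emptyset$. Both conclusions persist for every real load $f'$ with $\|f'-f\|_\infty\le1$.*

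**Proof.** Take a machine that counts in binary on $S$ squares and accepts on overflow. It makes $2^{\Omega(S)}$ moves. For $S=\lfloor c'm^2\rfloor$ with a small constant $c'$, the circuit of Lemma 4.1 is small enough for Lemma 4.4. This proves (i). A machine that never accepts gives (ii). ∎

**Theorem 4.6** *For $\psi=e$ and for each of the starts $A^0=N$ and $A^0=\emptyset$, it is PSPACE-complete to decide, given $m$ and the $m^2$ entries of an integer load, whether the algorithm stops. For $A^0=N$ this remains true when the entries are bounded by a suitable absolute constant.*

**Proof.** One iteration takes polynomial time in exact arithmetic, and it suffices to run $2^n$ of them. So the problem is in PSPACE. The truth of quantified Boolean formulas is PSPACE-complete [16] and is decided by a fixed deterministic machine in linear space. Lemmas 4.1 and 4.4 reduce it to our problem. ∎

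## 5 Discussion

Passing from the membrane to the plate changes the worst-case length of a terminating run from $O(n)$ to $2^{\Theta(n)}$. For the start $A^0=N$ this requires neither large numbers nor finely tuned data. The loads are bounded, and perturbing them by a fixed fraction of that bound does not shorten the run below $2^{cn}$. Theorem 4.6 also limits what convergence criteria can achieve: unless P = PSPACE, no polynomial-time test on the load is both necessary and sufficient for termination. The difficulty belongs to the iteration, since (P) itself is solvable in polynomial time.

The constants are far from practical, and we have not tried to estimate them. The theorems make no assertion about a fixed smooth load under mesh refinement, or about the random, multilevel and regularized starts in [13]. They show that an explanation of the small iteration counts seen for plates must use the load or a better start, because the structure of the matrix alone does not give them.

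## References

[1] I. BEN GHARBIA and J.CH. GILBERT. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

[2] M. BERGOUNIOUX, K. ITO, and K. KUNISCH. Primal-dual strategy for constrained optimal control problems. *SIAM Journal on Control and Optimization*, 37:1176–1194, 1999.

[3] O. BOKANOWSKI, S. MAROSO, and H. ZIDANI. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47:3001–3026, 2009.

[4] S.C. BRENNER, C.B. DAVIS, and L.-Y. SUNG. Additive Schwarz preconditioners for the obstacle problem of clamped Kirchhoff plates. arXiv:1809.06311, 2018.

[5] C. CHEN and Y. XIA. Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

[6] F.E. CURTIS, Z. HAN, and D.P. ROBINSON. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

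[7] S. DEMKO, W.F. MOSS, and P.W. SMITH. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

[8] Y. FATHI. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17:335–344, 1979.

[9] J. FEARNLEY and R. SAVANI. The complexity of the simplex method. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

[10] E. GOLES, P. MONTEALEGRE, V. SALO, and I. TÖRMÄ. PSPACE-completeness of majority automata networks. *Theoretical Computer Science*, 609:118–128, 2016.

[11] E. GOTO. The parametron, a digital computing element which utilizes parametric oscillation. *Proceedings of the IRE*, 47:1304–1316, 1959.

[12] M. HINTERMÜLLER, K. ITO, and K. KUNISCH. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13:865–888, 2003.

[13] K. KUNISCH and F. RENDL. An infeasible active set method for convex problems with simple bounds. Preprint, August 2000. Journal version in *SIAM Journal on Optimization*, 14:35–52, 2003. Our numbering follows the preprint.

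[14] W.F. McCOLL. Planar crossovers. *IEEE Transactions on Computers*, C-30:223–225, 1981.

[15] I.P.A. PAPADOPOULOS and M. HINTERMÜLLER. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[16] L.J. STOCKMEYER and A.R. MEYER. Word problems requiring exponential time. *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1–9, 1973.
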